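# Average Consensus on Uncertain Unweighted Networks: The Threshold $\sqrt\beta-\sqrt\alpha=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all we know about a network is that its nonzero Laplacian eigenvalues lie in $[\alpha,\beta]$, with $0<\alpha<\beta$. If arbitrary edge weights are allowed, Chebyshev gains give the best worst-case rate of average consensus. This paper asks whether they remain optimal when the network is unweighted. We obtain the following results: 1) Every connected unweighted graph of diameter $D\ge6$ satisfies $\sqrt{\lambda_N}-\sqrt{\lambda_2}\ge2-7/(D-5)$, an Alon–Boppana bound that involves no degrees. 2) If $\sqrt\beta-\sqrt\alpha<2$, only finitely many unweighted networks fit the interval, and one control sequence reaches exact consensus on all of them in finite time. 3) If $\sqrt\beta-\sqrt\alpha=2$, infinitely many fit if and only if $(\alpha+\beta)/2$ is an integer. 4) The Chebyshev design is exactly optimal for every period if $\sqrt\beta-\sqrt\alpha\ge2$ and $(\alpha+\beta)/2$ is an integer, or if $\sqrt\beta-\sqrt\alpha\ge2+5/\beta$ and $\beta$ is sufficiently large. The order $1/\beta$ of this margin cannot be reduced.

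## I. Introduction

In average consensus, the agents of a multi-agent system (MAS) compute the mean of their initial states by exchanging values with their neighbors. The attainable speed depends on what the designer knows about the graph. When the Laplacian spectrum is known, consensus can be reached in finite time, and Hendrickx et al. [3] studied how few steps suffice. Xiao and Boyd [2] determined the best constant gain from the extreme eigenvalues $\lambda_2$ and $\lambda_N$.

Yi, Chai and Zhang [1] considered the set of all connected weighted graphs with $[\lambda_2,\lambda_N]\subseteq[\alpha,\beta]$. They showed that the best periodic gains for this set are the reciprocals of the Chebyshev nodes, and that the best asymptotic rate is $(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. They later used the same set for protocols with memory [4]. The optimality in [1] rests on the fact that every point of $[\alpha,\beta]$ is an eigenvalue of an admissible graph. With weights this is clear, since a single edge can be rescaled. Unweighted graphs cannot be rescaled, so one has to determine which eigenvalues occur when the whole nonzero spectrum is confined to $[\alpha,\beta]$.

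Spectral graph theory gives partial information. By Fekete's theorem on algebraic integers [5], only finitely many eigenvalues occur if $\beta-\alpha<4$. Kollár and Sarnak [6] developed capacity constraints of this kind for cubic graphs. The Alon–Boppana theorem [7] bounds $\lambda_2$ in terms of the maximum degree. Srivastava and Trevisan [8] bounded $\lambda_N/\lambda_2$ in terms of the average degree under a girth assumption. Ma et al. [9] proved the sharp bound on this ratio for regular graphs, and showed that the analogous average-degree bound fails for infinitely many average degrees. Each of these bounds involves a degree, which is not part of the information $[\alpha,\beta]$.

On the side of constructions, Huang, McKenzie and Yau [10] proved that there are infinitely many non-bipartite Ramanujan graphs of every degree $d\ge3$. Alon and Wei [11] and Dong and McKenzie [12] determined limit points of extreme eigenvalues of regular graphs, and limit points of $\lambda_N$ were studied in [13], [14]. These limit-point results concern one end of the spectrum. The consensus problem requires control of both ends at once.

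In this paper we show that the unweighted problem is governed by $w=\sqrt\beta-\sqrt\alpha$. Let $m=(\alpha+\beta)/2$, and let $\delta$ be the distance from $m$ to the nearest integer. The results are as follows.

1) Every connected unweighted graph of diameter $D\ge6$ satisfies $\sqrt{\lambda_N}-\sqrt{\lambda_2}\ge2-7/(D-5)$. The constant $2$ and the order $1/D$ are best possible (Corollary 1).

2) If $w<2+\delta^2/(8\beta)$, the admissible unweighted graphs are finite in number, and one control sequence gives finite-time consensus on all of them. Whenever they are infinite in number, the optimal rate is at least $4/w^2$ times the Chebyshev rate (Theorem 2).

3) If $m$ is an integer and $w\ge2$, or if $\beta-\alpha\ge4\sqrt m+2$, the eigenvalues of the admissible unweighted graphs are dense in $[\alpha,\beta]$. The Chebyshev design is then exactly optimal for every period (Theorem 3).

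4) The same holds if $w\ge2+5/\beta$ and $\beta$ exceeds an absolute constant (Theorem 4).

Section II states the problem and the published results that we use. Sections III and IV prove the spectral bound and its consequences for consensus. Sections V and VI construct worst-case networks from regular and irregular graphs, respectively. Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. Consensus on Uncertain Networks

Graphs are simple, undirected and unweighted. Apart from covering trees, they are finite with $N\ge2$ vertices. The degree of a vertex $v$ is $d_v$, and $\mathbf 1_X$ is the indicator vector of a vertex or a vertex set $X$. The Laplacian $\mathcal L=\mathcal D-\mathcal A$ has eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Since $d_v$ is a diagonal entry of $\mathcal L$, we have $d_v\le\lambda_N$.

As in [1], the MAS and its graph filter are
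$$x(k+1)=(I-\varepsilon(k)\mathcal L)x(k),\qquad h(\lambda,M)=\prod_{k=0}^{M-1}(1-\varepsilon(k)\lambda),$$
with gains $\varepsilon(k)>0$. Each step preserves the sum of the states and enlarges their support by at most one hop. Let $e(k)$ be the deviation of $x(k)$ from its average. On a connected graph, the largest value of $\|e(M)\|/\|e(0)\|$ is $\max_{i\ge2}|h(\lambda_i,M)|$.

**Definition 1.** For $0<\alpha<\beta$, let $\mathcal U_{[\alpha,\beta]}$ be the set of connected graphs, up to isomorphism, with $[\lambda_2,\lambda_N]\subseteq[\alpha,\beta]$. Let $\Sigma_{[\alpha,\beta]}$ be the set of all their nonzero Laplacian eigenvalues. The optimal worst-case rates per period and per step are
$$\Gamma_M=\inf_{\varepsilon(0),\dots,\varepsilon(M-1)}\ \sup_{\lambda\in\Sigma_{[\alpha,\beta]}}|h(\lambda,M)|,\qquad \Gamma=\lim_{M\to\infty}\Gamma_M^{1/M}.$$

An empty supremum is zero. The limit exists because $\Gamma_{M+M'}\le\Gamma_M\Gamma_{M'}$.

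Besides $w$, $m$ and $\delta$, we use
$$c=\frac{\beta-\alpha}{4},\qquad \theta=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad \kappa=\sqrt{\max\{0,\;c^2-\delta^2/4\}}.$$
Thus $[\alpha,\beta]=[m-2c,m+2c]$. With $a=(\sqrt\beta+\sqrt\alpha)/2$ and $b=w/2$, we have $c=ab$, $m=a^2+b^2$ and $\theta=b/a$. Hence
$$c\,\theta=w^2/4,\qquad c^2-m+1=(a^2-1)(b^2-1).\tag{1}$$

By [1, Theorem 4], the Chebyshev gains of period $M$ uniquely minimize $\max_{\lambda\in[\alpha,\beta]}|h(\lambda,M)|$, up to their order. The minimum is
$$\gamma_M^*=\frac{2}{\theta^{-M}+\theta^{M}}\le2\theta^M.\tag{2}$$
Therefore $\Gamma_M\le\gamma_M^*$ and $\Gamma\le\theta$. If $\Sigma_{[\alpha,\beta]}$ is dense in $[\alpha,\beta]$, both are equalities.

### B. Lifts and Ramanujan Graphs

A *lift* of a graph $H$ replaces all vertices by sets of equal size, and each edge by a perfect matching between the corresponding sets. Its Laplacian spectrum consists of that of $H$ together with the *new* eigenvalues.

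A *signing* $\sigma$ assigns $\pm1$ to the edges. It gives a signed adjacency matrix $\mathcal A_\sigma$ and a signed Laplacian $\mathcal D-\mathcal A_\sigma$, and it is inherited by lifts. It also defines a two-fold lift, whose adjacency spectrum is the union of the spectra of $\mathcal A$ and $\mathcal A_\sigma$ [17].

The next two lemmas are known and are needed only in Sections V and VI.

**Lemma 1** ([15], [16]). *Let $H$ be a connected graph of minimum degree at least $3$, with a signing, and let $\mathbb T$ be its universal covering tree. For every $\eta>0$ and $\ell$, there are arbitrarily large lifts of $H$ of girth greater than $\ell$ with the following property. For both the Laplacian and the signed Laplacian, the set of new eigenvalues is within Hausdorff distance $\eta$ of the spectrum of $\mathcal L_{\mathbb T}$.*

Indeed, a uniformly random lift has the spectral property with probability tending to one by [15, Theorem 2], since signs do not affect the spectrum of a tree. It has girth greater than $\ell$ with probability bounded away from zero, because its short cycle counts converge to independent Poisson variables [16].

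**Lemma 2** ([10, Theorem 1.1 and Corollary 1.3]). *Let $d\ge3$ be an integer and $I_d=[d-2\sqrt{d-1},\,d+2\sqrt{d-1}]$. Then $\mathcal U_{I_d}$ contains infinitely many $d$-regular graphs, and their nonzero Laplacian eigenvalues are dense in $I_d$.*

## III. A Degree-Free Bound on the Laplacian Spectrum

In this section we estimate the growth of balls in two ways. Fast consensus forces them to grow by a factor of about $\theta^{-2}$ per hop. A spectrum inside $[\alpha,\beta]$ allows a factor of only about $\kappa^2$. Hence a graph of large diameter requires $\kappa\theta\ge1-o(1)$.

Fix a root $o$. Let $S_i$ and $B_i$ be the sets of vertices at distance exactly $i$ and at most $i$ from $o$, and let $s_i=|S_i|$. Write $\mathcal L_X$ for the principal submatrix of $\mathcal L$ on $X$. Call $B_r$ *admissible* if $s_r>0$ and the spectrum of $\mathcal L_{B_r}$ lies in $[\alpha,\beta]$.

**Lemma 3.** *A graph in $\mathcal U_{[\alpha,\beta]}$ of diameter at least $2r+2$ has an admissible ball of radius $r$.*

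*Proof:* Take the balls of radius $r$ around two vertices at distance $2r+2$. They are disjoint and no edge joins them, so the principal submatrix on their union is block diagonal. By interlacing, it has no eigenvalue above $\beta$ and at most one below $\alpha$. Hence one of the two balls is admissible. ∎

**Lemma 4.** *If $B_r$ is admissible, then*
$$s_{i+k}\le4\kappa^{2k}s_i\qquad(i\ge0,\ k\ge1,\ i+k\le r).\tag{3}$$

*Proof:* Let $q_i$ be the number of edges between $S_i$ and $S_{i+1}$. Every vertex of $S_{i+1}$ has a neighbor in $S_i$, so $q_i\ge s_{i+1}$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$, with zero diagonal and
$$J_{i,i+1}=\frac{q_i}{\sqrt{s_is_{i+1}}}\ge\sqrt{\frac{s_{i+1}}{s_i}}.$$

We claim that $\|J\|\le2\kappa$. Let $z\in\mathbb R^{r+1}$ be supported on indices of one parity. Let $f$ equal $z_i/\sqrt{s_i}$ on $S_i$, and put $g=(mI-\mathcal L_{B_r})f$. Then $\|g\|\le2c\|f\|=2c\|z\|$.

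If $i$ has the chosen parity and $v\in S_i$, then $g_v=(m-t_v)f_v$, where $t_v$ is the number of neighbors of $v$ outside $S_i$. Since $t_v$ is an integer, $|g_v|\ge\delta|f_v|$.

If $i$ has the other parity, then $\sum_{v\in S_i}g_v=\sqrt{s_i}\,(Jz)_i$. By the Cauchy–Schwarz inequality, $\sum_{v\in S_i}g_v^2\ge(Jz)_i^2$.

Adding these estimates gives
$$4c^2\|z\|^2\ge\|g\|^2\ge\delta^2\|z\|^2+\|Jz\|^2.$$
Since $J$ interchanges the two parities, the claim follows.

The monic Chebyshev polynomial $P$ of degree $k$ for $[-2\kappa,2\kappa]$ is bounded there by $2\kappa^k$. Only its leading term contributes to the $(i,i+k)$ entry of $P(J)$. Therefore
$$\sqrt{s_{i+k}/s_i}\le\prod_{l=i}^{i+k-1}J_{l,l+1}=P(J)_{i,i+k}\le2\kappa^k.\qquad∎$$

**Theorem 1.** *If a graph in $\mathcal U_{[\alpha,\beta]}$ has diameter at least $4k+2$ for an integer $k\ge1$, then*
$$(\kappa\theta)^{2k}\ge1/32.\tag{4}$$

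*Proof:* Take an admissible ball $B_{2k}$, and apply the Chebyshev gains of period $k$ to $x(0)=\mathbf 1_{B_k}$. For $k$ steps the state is supported in $B_{2k}$, so $x(k)=h(\mathcal L_{B_{2k}},k)x(0)$. By (2), $\|x(k)\|^2\le4\theta^{2k}|B_k|$. The entries of $x(k)$ sum to $|B_k|$, so the Cauchy–Schwarz inequality gives
$$|B_k|^2\le|B_{2k}|\cdot4\theta^{2k}|B_k|.\tag{5}$$

On the other hand, (3) gives $1\le s_k\le4\kappa^{2k}$ and
$$|B_{2k}|=|B_k|+\sum_{i=1}^ks_{i+k}\le(1+4\kappa^{2k})|B_k|\le8\kappa^{2k}|B_k|.$$
Substituting this into (5) proves (4). ∎

**Corollary 1.** *Every connected graph of diameter $D\ge6$ satisfies*
$$\sqrt{\lambda_N}-\sqrt{\lambda_2}\ \ge\ 2\cdot32^{-1/(D-5)}\ \ge\ 2-\frac{7}{D-5}.\tag{6}$$

*Proof:* The graph is not complete, so $\lambda_2<\lambda_N$. Take $[\alpha,\beta]=[\lambda_2,\lambda_N]$ and $k=\lfloor(D-2)/4\rfloor$, so that $4k\ge D-5$. By (1), $\kappa\theta\le w^2/4$, and (4) gives $(w/2)^{4k}\ge1/32$. The second inequality in (6) follows from $e^{-t}\ge1-t$ and $2\ln32<7$. ∎

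**Remark 1.** The constant $2$ is approached by the Ramanujan graphs of every degree, because $I_d=[(\sqrt{d-1}-1)^2,(\sqrt{d-1}+1)^2]$. For a path, the left side of (6) is $2-\pi/D+O(D^{-2})$. The order of the error term is therefore optimal as well.

**Remark 2.** For connected graphs of maximum degree $d$ and growing order, [7] gives $\sqrt{\lambda_2}\le\sqrt{d-1}-1+o(1)$. Together with (6), this yields
$$\frac{\lambda_2}{\lambda_N}\le\left(\frac{\sqrt{\lambda_2}}{\sqrt{\lambda_2}+2}\right)^2+o(1)\le\frac{d-2\sqrt{d-1}}{d+2\sqrt{d-1}}+o(1).$$
The outer inequality is the asymptotic form of [9, Theorem 1.4], which assumes regularity. The middle bound is strictly stronger whenever $\lambda_2$ stays away from the Ramanujan value.

**Remark 3.** Test vectors that are constant on spheres go back to [7], and vectors with alternating signs on spheres are used in [8]. Inequality (5) is a form of the Chebyshev method for diameter bounds [18]. The degree is eliminated by combining (5) with the opposite estimate (3).

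## IV. Finite-Time Consensus on Uncertain Unweighted Networks

We now apply Section III to the worst-case rate. It turns out that this rate either vanishes after finitely many steps or is comparable to the Chebyshev rate.

**Theorem 2.** *Let $0<\alpha<\beta$.*

*(i) If $w<2+\delta^2/(8\beta)$, and in particular if $w<2$, then $\mathcal U_{[\alpha,\beta]}$ is finite.*

*(ii) If $\mathcal U_{[\alpha,\beta]}$ is finite, then one finite control sequence reaches exact average consensus on all its graphs. Hence $\Gamma_M=0$ for all large $M$.*

*(iii) If $\mathcal U_{[\alpha,\beta]}$ is infinite, then*
$$\frac4{w^2}\,\theta\ \le\ \frac1\kappa\ \le\ \Gamma\ \le\ \theta.$$

*Proof:* All degrees are at most $\beta$, so an infinite $\mathcal U_{[\alpha,\beta]}$ contains graphs of arbitrarily large diameter. By Theorem 1, this requires $\kappa\theta\ge1$.

(i) If $b<1$, then $\kappa\theta\le b^2<1$. Otherwise $1\le b<1+\delta^2/(16\beta)$, and $b<1.01$ because $\beta>w^2\ge4$. The function $b^2-b^{-2}$ is concave on $[1,1.01]$, so
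$$b^2-b^{-2}\le4(b-1)<\frac{\delta^2}{4\beta}\le\frac{\delta^2}{4a^2}.$$
Multiplying by $b^2$ gives $(c^2-\delta^2/4)\theta^2=b^4-\delta^2b^2/(4a^2)<1$. Thus $\kappa\theta<1$ in both cases.

(ii) Use the gains $1/\lambda$ for $\lambda$ in the finite set $\Sigma_{[\alpha,\beta]}$.

(iii) Here $\kappa\ge1/\theta>1$. Fix $M$ and any gains. By Lemma 3, there are graphs in $\mathcal U_{[\alpha,\beta]}$ with $N$ arbitrarily large and with an admissible ball $B_M$. By (3), $|B_M|\le(4M+1)\kappa^{2M}$.

Start from $x(0)=\mathbf 1_o$. Then $\|e(0)\|\le1$, and $x(M)$ is supported in $B_M$ with sum one. Hence
$$\|e(M)\|^2=\|x(M)\|^2-\frac1N\ge\frac1{|B_M|}-\frac1N.$$
Letting $N\to\infty$ gives $\Gamma_M\ge(4M+1)^{-1/2}\kappa^{-M}$. Therefore $\Gamma\ge1/\kappa\ge1/c=4\theta/w^2$. The upper bound follows from (2). ∎

**Remark 4.** The control sequence in (ii) depends only on $\alpha$ and $\beta$, and needs no bound on the number of agents. Its length $|\Sigma_{[\alpha,\beta]}|$ can be very large, and we do not claim that it is a practical design.

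## V. Optimality of the Chebyshev Design by Regular Graphs

In this section we show that the threshold $w=2$ is exact when the midpoint $m$ is an integer. The main step moves an eigenvalue out of $I_d$ in small increments while controlling both ends of the spectrum. The idea of changing a two-fold cover gradually is due to Magee [19], who used it for hyperbolic surfaces. Alon and Wei [11] use a related interpolation for graphs.

**Lemma 5.** *Let $d\ge3$ be an integer and $2\sqrt{d-1}\le y_0<d$. Then $\Sigma_{[d-y_0,d+y_0]}$ is dense in $[d-y_0,d+y_0]$.*

*Proof:* By Lemma 2, it suffices to approximate $d\pm y$ for $2\sqrt{d-1}<y\le y_0$.

The complete graph $K_{d+1}$ has a signed adjacency matrix of norm at most $2\sqrt{d-1}$. For $d\le5$, take a principal submatrix of the symmetric conference matrix of order $6$, which has norm $\sqrt5$. For $d\ge6$, take a principal submatrix of a Sylvester–Hadamard matrix of order between $d+1$ and $2d$, and erase its diagonal. The norm is then at most $\sqrt{2d}+1\le2\sqrt{d-1}$.

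Apply Lemma 1 to this signed $K_{d+1}$. For any $\ell$, we obtain a $d$-regular graph in $\mathcal U_{[d-y,d+y]}$ of girth greater than $2\ell$, which has a signed adjacency matrix of norm at most $y$. The all-positive signing has norm $d>y$. Changing the signs one at a time, we find signings $\sigma$ and $\sigma'$ that differ on one edge and satisfy
$$\|\mathcal A_\sigma\|\le y<\|\mathcal A_{\sigma'}\|.$$

Let $f$ be a unit eigenvector of $\mathcal A_{\sigma'}$ whose eigenvalue has modulus greater than $y$. The closed walks of length $2\ell$ at a vertex are those of the $d$-regular tree. Hence, for every $v$,
$$y^{2\ell}f_v^2\le(\mathcal A_{\sigma'}^{2\ell})_{vv}\le(2\sqrt{d-1})^{2\ell}.$$
It follows that
$$y\ \ge\ \|\mathcal A_\sigma\|\ \ge\ |f^T\mathcal A_{\sigma'}f|-4\max_vf_v^2\ \ge\ y-4\left(\frac{2\sqrt{d-1}}{y}\right)^{2\ell}.$$

The two-fold lifts defined by $\sigma$ and $-\sigma$ are connected because $y<d$, and both belong to $\mathcal U_{[d-y,d+y]}$. One of them has the Laplacian eigenvalue $d-\|\mathcal A_\sigma\|$, and the other has $d+\|\mathcal A_\sigma\|$. Letting $\ell\to\infty$ completes the proof. ∎

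**Theorem 3.** *Suppose that either*

*(a) $m$ is an integer and $w\ge2$, or*

*(b) $\beta-\alpha\ge4\sqrt m+2$.*

*Then $\Sigma_{[\alpha,\beta]}$ is dense in $[\alpha,\beta]$. Hence $\Gamma_M=\gamma_M^*$ for every $M$, and $\Gamma=\theta$.*

*Proof:* (a) Since $a>b\ge1$, we have $m\ge3$, and (1) gives $2c\ge2\sqrt{m-1}$. Apply Lemma 5 with $d=m$ and $y_0=2c<m$.

(b) Here $m>2c\ge2\sqrt m+1$, so $m>5$. Apply Lemma 5 with $d=\lfloor m\rfloor$ and $y_0=d-\alpha$, and again with $d=\lceil m\rceil$ and $y_0=\beta-d$. In both cases $y_0\ge2c-1\ge2\sqrt m\ge2\sqrt{d-1}$, and $[d-y_0,d+y_0]$ is a subinterval of $[\alpha,\beta]$ containing $m$. The first subinterval starts at $\alpha$ and the second ends at $\beta$, so they cover $[\alpha,\beta]$. ∎

Theorems 2 and 3 settle two families of intervals completely.

**Corollary 2.** *(i) Let $m$ be an integer. If $w<2$, then $\Gamma_M=0$ for all large $M$. If $w\ge2$, then $\Gamma_M=\gamma^*_M$ for all $M$.*

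*(ii) Let $w=2$. Then $\mathcal U_{[\alpha,\beta]}$ is infinite if and only if $m$ is an integer, that is, if and only if $[\alpha,\beta]=I_d$ for an integer $d\ge3$.*

## VI. Optimality Close to the Threshold by Irregular Graphs

For a general midpoint, Theorem 3(b) requires $w-2$ to be at least of order $\beta^{-1/2}$. The obstruction in Theorem 2(i) has order $\beta^{-1}$. In this section we show that the latter is the true order, using graphs whose average degree is close to $m$.

Let $H_{n,j}$ be the complete graph $K_n$ with $j$ disjoint edges removed, where $0\le j\le n/2$. Put $p=2j/n$. The average degree is $\mu=n-1-p$, and the nonzero Laplacian eigenvalues belong to $\{n-2,n\}$.

We first show that the covering tree of $H_{n,j}$ has a narrow spectrum without gaps. The proof uses the standard resolvent recursion on trees. It treats the recursion as a perturbation of the map $\zeta+1/\zeta$, in the spirit of [20].

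**Lemma 6.** *There is an absolute constant $n_0$ with the following property. For $n\ge n_0$ and every $j$, the Laplacian spectrum of the universal covering tree $\mathbb T$ of $H_{n,j}$ is an interval $[\lambda_-,\lambda_+]$, and*
$$[n-2,n]\subseteq[\lambda_-,\lambda_+]\subseteq[\mu-2\sqrt{n+1},\ \mu+2\sqrt{n+1}].\tag{7}$$

*Proof:* Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of the spectrum. Fix an end of $\mathbb T$, so that each vertex $v$ has exactly one parent $v^-$. Given a real $\lambda$ and nonzero numbers $g_v$, put
$$E_v=d_v-\lambda-\frac1{g_v}-\sum_{u:\,u^-=v}g_u.$$
If the $g_v$ are real and $f$ is real and finitely supported, expanding the squares gives
$$f^T(\mathcal L_{\mathbb T}-\lambda I)f=\sum_v\frac{(f_v-g_vf_{v^-})^2}{g_v}+\sum_vE_vf_v^2.\tag{8}$$

*Step 1: the inclusions (7).* Let $y_v=d_v-\mu\in\{p,p-1\}$. Over the vertices of $H_{n,j}$, we have $\sum y_u=0$ and $\sum y_u^2\le n/4$. Hence
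$$\sum_{u\in H_{n,j}}\frac1{\sqrt n\pm y_u}=\sqrt n+\sum_{u\in H_{n,j}}\frac{y_u^2}{n(\sqrt n\pm y_u)}\le\sqrt n+\frac1{4(\sqrt n-1)}\le2\sqrt{n+1}-\sqrt n.$$

The children of a vertex project to distinct vertices of $H_{n,j}$. So the choice $g_v=1/(y_v+\sqrt n)>0$ gives $E_v\ge0$ at $\lambda=\mu-2\sqrt{n+1}$. Likewise, $g_v=1/(y_v-\sqrt n)<0$ gives $E_v\le0$ at $\lambda=\mu+2\sqrt{n+1}$. By (8), the second inclusion follows.

The operator $(\mathcal L_{\mathbb T}-\lambda_-I)(\lambda_+I-\mathcal L_{\mathbb T})$ is positive semidefinite. Its diagonal entry at $v$ shows that
$$(d_v-\lambda_-)(\lambda_+-d_v)\ge d_v\ge n-2.$$
Each factor lies between $0$ and $2\sqrt{n+1}+1$, so each is at least $2$ for large $n$. This proves the first inclusion.

*Step 2: solving $E_v=0$.* Fix $\lambda\in(\lambda_-,\lambda_+)$. Put $\tau=n^{-1/2}$ and $z=\tau(\mu-\lambda)$, so that $|z|\le2.1$ for large $n$.

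Say that a vertex has type $k\in\{0,1\}$ if its degree is $n-1-k$. Let $\pi_0=1-p$ and $\pi_1=p$. A vertex of type $k$ with a parent of type $i$ has $n\pi_l-\nu_{ikl}$ children of type $l$, where
$$\nu_{ikl}=[l=i]+(1+k)[l=k]$$
and brackets denote indicators. Give such a vertex the value $g_v=\tau/\zeta_{ik}$. Then all $E_v$ vanish provided that
$$\zeta_{ik}+\sum_{l=0}^1\frac{\pi_l-\tau^2\nu_{ikl}}{\zeta_{kl}}=z+\tau(p-k),\qquad i,k\in\{0,1\}.\tag{9}$$

For the moment, regard $\zeta=\zeta_{00}$, $p$ and $\tau$ as independent parameters, and $\zeta_{01},\zeta_{10},\zeta_{11},z$ as complex unknowns. At $\tau=0$, a solution is $\zeta_{ik}=\zeta$ and $z=\zeta+1/\zeta$. The homogeneous linearized system at this solution is
$$\dot\zeta_{ik}-\zeta^{-2}\sum_l\pi_l\dot\zeta_{kl}=\dot z,\qquad\dot\zeta_{00}=0.$$
It shows that $\dot\zeta_{ik}$ does not depend on $i$. The sum is then independent of $k$, so all $\dot\zeta_{ik}$ are equal. Hence they and $\dot z$ vanish, and the Jacobian is nonsingular.

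Apply the analytic implicit function theorem uniformly on the compact set $1/4\le|\zeta|\le4$, $0\le p\le1$. For small $\tau$, it gives solutions $\zeta_{ik}(\zeta)$ and $Z(\zeta)$ that are holomorphic in $\zeta$ and satisfy
$$\zeta_{ik}(\zeta)=\zeta+O(\tau),\qquad Z(\zeta)=\zeta+1/\zeta+O(\tau),\tag{10}$$
with absolute constants. By local uniqueness, they are single-valued and are real for real $\zeta$. Moreover,
$$\operatorname{Im}\zeta_{ik}(\zeta)=(1+O(\tau))\operatorname{Im}\zeta\qquad(1/2\le|\zeta|\le2).\tag{11}$$
For $|\operatorname{Im}\zeta|\ge1/6$, this follows from (10). Otherwise, integrate the Cauchy estimate $\zeta_{ik}'=1+O(\tau)$ along the vertical segment from $\operatorname{Re}\zeta$ to $\zeta$.

Return to the given real $z$. The map $\zeta+1/\zeta$ takes the value $z$ in the annulus $1/2<|\zeta|<2$. It sends both boundary circles to the ellipse with semi-axes $5/2$ and $3/2$, which has positive distance from $[-2.1,2.1]$. By Rouché's theorem, $Z(\zeta)=z$ has a root $\zeta$ in this annulus once $n\ge n_0$. This root solves (9).

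*Step 3: $\lambda$ is in the spectrum.* If $\zeta$ were real, all $g_v$ would be real and of one sign by (10). Then (8) would make $\mathcal L_{\mathbb T}-\lambda I$ semidefinite, contrary to $\lambda_-<\lambda<\lambda_+$. So $\zeta$ is not real. By (11), the numbers $\operatorname{Im}g_v$ are nonzero and of one sign.

Put $f_o=1$ at some vertex $o$, and $f_u=g_uf_{u^-}$ on its descendants. The imaginary part of $E_v=0$ reads
$$\frac{\operatorname{Im}g_v}{|g_v|^2}=\sum_{u:\,u^-=v}\operatorname{Im}g_u.$$
Thus the sum of $|f_v|^2\operatorname{Im}g_v/|g_v|^2$ is the same over every generation. The $g_v$ take at most four values, so the sum of $|f_v|^2$ over a generation lies between two positive constants.

Let $f^{(t)}$ equal $f$ on generations $0,\dots,t$ and zero elsewhere. Then $\|f^{(t)}\|\to\infty$. Since all $E_v$ vanish, $(\mathcal L_{\mathbb T}-\lambda I)f^{(t)}$ is supported on $o^-$, $o$ and generations $t$ and $t+1$, and its norm stays bounded. Hence $\lambda$ is in the spectrum. ∎

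The next lemma reaches the points between $[\lambda_-,\lambda_+]$ and the ends of $[\alpha,\beta]$. Adding edges cannot decrease $\lambda_2$, and deleting edges cannot increase $\lambda_N$. So either end can be moved without violating the constraint at the other.

**Lemma 7.** *For $0<\eta<\lambda$, there is $\ell_0$ with the following property. Let $G$ be a connected graph whose order and girth are at least $\ell_0$, and suppose that $|d_v-\lambda|\le d_v/3$ for every $v$.*

*(i) If $\lambda_N(G)<\lambda$, then edges can be added to $G$ so that $\lambda-\eta<\lambda_N<\lambda$.*

*(ii) If $\lambda_2(G)>\lambda$, then edges can be deleted from $G$ so that $\lambda<\lambda_2<\lambda+\eta$.*

*Proof:* Choose a polynomial $P$ with $|P(s)-1/s|\le0.04$ on $[\eta/2,2\lambda]$. Choose an integer $t\ge1$ with $9^{-t}\cdot2/\eta\le1/40$. Put $r=t+2+\deg P$, and take $\ell_0>2r+1$.

In case (i), keep adding edges between vertices at current distance greater than $2r+1$, as long as this can be done with $\lambda_N<\lambda$. In case (ii), keep deleting edges as long as this can be done with $\lambda_2>\lambda$. From now on, all notation refers to the final graph. It is connected, has girth greater than $2r+1$, and has degrees at most $3\lambda/2$.

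Let $Q=\lambda I-\mathcal L$ in case (i) and $Q=\mathcal L-\lambda I$ in case (ii). The inequality
$$Q_{vv}\le d_v/3\tag{12}$$
holds initially and is preserved by the respective operations. Suppose that the conclusion fails. Then the restriction $Q_0$ of $Q$ to the vectors of sum zero has spectrum in $[\eta,2\lambda]$. We show that one more operation is possible.

For large $\ell_0$, there are two vertices at distance greater than $4r+1$. Let $X$ be the union of the balls of radius $r$ around them. It induces two trees, and $|X|$ is bounded in terms of $\lambda$ and $r$.

The principal submatrix $Q_X$ has spectrum in $[\eta/2,2\lambda]$ when $\ell_0$ is large. The upper bound, and the lower bound in case (i), follow from interlacing. The lower bound in case (ii) follows from $f^T\mathcal Lf\ge\lambda_2(1-|X|/N)\|f\|^2$ for $f$ supported in $X$. Let $R=Q_X^{-1}$.

Let $v\in X$ have all its neighbors in $X$. For a neighbor $u$, let $g_u>0$ be the $(u,u)$ entry of $(Q_{X\setminus v})^{-1}$. The neighbors lie in different components of $X\setminus v$, so the block inversion formula gives
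$$0<\frac1{R_{vv}}=Q_{vv}-\sum_{u\sim v}g_u,\qquad R_{uu}=g_u+g_u^2R_{vv}.$$
In case (ii), it also gives $R_{uv}=g_uR_{vv}>0$. By (12), some neighbor has $g_u\le1/3$, and thus
$$R_{uu}\le\tfrac13+\tfrac19R_{vv}.$$

Iterating this from the center of a ball produces a walk $v_0,\dots,v_{t+1}$ with $R_{v_iv_i}\le3/8+9^{-i}\cdot2/\eta$. The last two vertices therefore have diagonal entries at most $0.4$.

In case (i), let $u$ and $u'$ be the last vertices of the walks in the two balls. Their distance exceeds $2r+1$, and $R_{uu'}=0$. In case (ii), let $u$ and $u'$ be the last two vertices of one walk. They are adjacent, and $R_{uu'}>0$. In both cases, $\xi=\mathbf 1_u-\mathbf 1_{u'}$ satisfies $\xi^TR\xi\le0.8$.

By the choice of $r$, we have $\xi^TP(Q)\xi=\xi^TP(Q_X)\xi$. Since $\xi$ has sum zero and $\|\xi\|^2=2$,
$$\xi^TQ_0^{-1}\xi\le\xi^TP(Q_X)\xi+0.08\le\xi^TR\xi+0.16<1.$$
Hence $Q_0-\xi\xi^T$ is positive definite. This means that the edge $uu'$ can be added in case (i), or deleted in case (ii), which is a contradiction. ∎

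**Theorem 4.** *There is an absolute constant $\beta_0$ with the following property. If $\beta\ge\beta_0$ and $w\ge2+5/\beta$, then $\Sigma_{[\alpha,\beta]}$ is dense in $[\alpha,\beta]$. Hence $\Gamma_M=\gamma_M^*$ for every $M$, and $\Gamma=\theta$.*

*Proof:* By Theorem 3(b), we may assume that $\beta-\alpha<4\sqrt m+2$. Then $\alpha=\beta-O(\sqrt\beta)$. Since $a^2\ge\alpha$ and $b^2-1\ge5/\beta$, identity (1) gives $c^2\ge m+3.5$ for large $\beta$.

Take $n=\lceil m\rceil+1$ and $j=\lfloor n(n-1-m)/2\rfloor$. Then $0\le j\le n/2$, $|\mu-m|<2/n$ and $n+1<m+3$. For large $\beta$,
$$|\mu-m|+2\sqrt{n+1}<\frac2n+2\sqrt{m+3}<2\sqrt{m+3.5}\le2c.$$
By Lemma 6, the covering tree of $H_{n,j}$ has spectrum $[\lambda_-,\lambda_+]\subset(\alpha,\beta)$. This interval also contains the nonzero eigenvalues of $H_{n,j}$.

By Lemma 1, there is a sequence of lifts, with order and girth tending to infinity, for which $\{\lambda_2,\dots,\lambda_N\}$ converges to $[\lambda_-,\lambda_+]$ in Hausdorff distance. These lifts eventually belong to $\mathcal U_{[\alpha,\beta]}$. Hence $\Sigma_{[\alpha,\beta]}$ is dense in $[\lambda_-,\lambda_+]$.

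The lifts have degrees $n-1$ or $n-2$. For large $\beta$, every $\lambda\in[\alpha,\beta]$ therefore satisfies $|d_v-\lambda|=O(\sqrt\beta)\le d_v/3$.

If $\lambda_+<\lambda\le\beta$, Lemma 7(i) gives supergraphs of the lifts with $\lambda_N$ below $\lambda$ and arbitrarily close to it. They still have $\lambda_2\ge\alpha$. If $\alpha\le\lambda<\lambda_-$, Lemma 7(ii) gives subgraphs with $\lambda_2$ above $\lambda$ and arbitrarily close to it. They still have $\lambda_N\le\beta$. All these graphs belong to $\mathcal U_{[\alpha,\beta]}$, which proves the density. ∎

**Remark 5.** The margin $5/\beta$ cannot be replaced by any $o(1/\beta)$. If $m$ is a half-integer, Theorem 2 gives finite-time consensus for all $w<2+1/(32\beta)$.

**Corollary 3.** *For $\beta\ge\beta_0$ and every $\alpha\in(0,\beta)$, either $\Gamma_M=0$ for all large $M$, or $(1-5/\beta)\,\theta\le\Gamma\le\theta$.*

*Proof:* If $w\ge2+5/\beta$, apply Theorem 4. Otherwise $4/w^2\ge1-5/\beta$, and Theorem 2(ii) or (iii) applies. ∎

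## VII. Illustrative Examples

### A. An Interval Below the Threshold

Let $[\alpha,\beta]=[1,4]$. A connected graph of maximum degree $\Delta$ has $\lambda_N\ge\Delta+1$, with equality only if $\Delta=N-1$ [21]. So a member of $\mathcal U_{[1,4]}$ is a path, a cycle, or a graph on four vertices with $\Delta=3$.

The condition $\lambda_2\ge1$ leaves ten graphs: $P_2$, $P_3$, $C_3,\dots,C_6$, and the four graphs of the last kind. Their nonzero eigenvalues form the set
$$\Sigma_{[1,4]}=\left\{1,\ \tfrac{5-\sqrt5}2,\ 2,\ 3,\ \tfrac{5+\sqrt5}2,\ 4\right\}.$$
Six steps give exact consensus on all ten graphs. The Chebyshev design of period six has $\gamma_6^*\approx0.0027$.

### B. Worst-Case Rates With and Without Weights

The table compares the optimal rate $\theta$ for weighted graphs with the optimal rate $\Gamma$ for unweighted graphs.

| $[\alpha,\beta]$ | $w$ | $m$ | $\theta$ | $\Gamma$ | Source |
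|---|---|---|---|---|---|
| $[1,4]$ | $1$ | $2.5$ | $1/3$ | $0$ | Theorem 2 |
| $[4,16]$ | $2$ | $10$ | $1/3$ | $1/3$ | Theorem 3(a) |
| $[1,8.99]$ | $\approx1.998$ | $4.995$ | $\approx0.4998$ | $0$ | Theorem 2 |
| $[1,9]$ | $2$ | $5$ | $1/2$ | $1/2$ | Theorem 3(a) |
| $[2.25,12.25]$ | $2$ | $7.25$ | $2/5$ | $0$ | Theorem 2 |
| $[0.2,12.8]$ | $\approx3.13$ | $6.5$ | $7/9$ | $7/9$ | Theorem 3(b) |

The first two rows show that $\Gamma$ is not determined by $\beta/\alpha$. The next two illustrate its jump from $0$ to $1/2$ at $\beta=9$. The fifth interval lies on the threshold but has a non-integer midpoint. The last is the interval used in the experiments of [1], where the Chebyshev design remains exactly optimal without weights.

## VIII. Conclusion

For unweighted networks, the worst-case consensus problem has a threshold at $\sqrt\beta-\sqrt\alpha=2$. Below it, the spectral interval leaves only finitely many networks, and exact consensus on all of them is possible in finite time. From the threshold on, the Chebyshev design is exactly optimal if the midpoint is an integer. For an arbitrary midpoint and large $\beta$, a margin of $5/\beta$ suffices.

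We have not located the exact boundary between finite and infinite $\mathcal U_{[\alpha,\beta]}$ for non-integer midpoints, and we have not made $\beta_0$ explicit. It also remains open whether $0<\Gamma<\theta$ can occur.
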